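# An exact threshold for the invasion of cooperation on random regular hypergraphs

Claude

*Autonomous unpublished manuscript*

### Abstract

**People belong to several groups at once, and imitate those who do best in them. How productive must a public good be for cooperation to spread? For the hypergraph implementation of the public goods game, the answer has rested on simulations and on the replicator approximation. Here we determine the threshold exactly on large random linear hypergraphs in which each player belongs to $k\ge3$ groups of size $g\ge3$. It is the synergy factor $R^*=gk/(g+k-2)$. Below $R^*$, every sufficiently small minority of cooperators dies out in logarithmic time. Immediately above it, one cooperating group grows to a positive fraction of the population, which persists for an exponentially long time. When $k$ is large compared with $g$, this holds throughout $R^*<R<g$, apart from finitely many values. When $g$ is large compared with $k$, $R^*$ is also the exact critical value for a random initial state. The critical value then stays below $k$, whereas the replicator equation predicts $g$.**

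## Introduction

Much of human cooperation takes place in overlapping groups. In the public goods game, each cooperator pays a unit cost into a pool, which is multiplied by a synergy factor $R$ and shared among the $g$ members of the group. In a well-mixed population cooperation requires $R>g$, in line with the view that collective action gets harder as groups grow [1]. Population structure can help [2], and for pairwise games under weak selection its effect is known precisely [3–5].

Alvarez-Rodriguez et al. [6] placed the game on a hypergraph, with players who imitate the best earner in one of their groups. Their simulations show that on sparse hypergraphs cooperation appears at a critical value $r_c<1$ of the reduced synergy factor $r=R/g$. This value falls with the size of the groups and rises with their density. Their analytical description, the replicator equation, gives $r_c=1$ in every case, so the dependence on structure remained a numerical observation.

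Later work has derived thresholds on hypergraphs under weak selection [7–10]. These methods expand around neutral copying, and they do not apply to the rule of [6], under which nobody imitates a player who earns less. Beyond weak selection the general problem is computationally hard [11], although there are theorems for specially designed networks [12] and local payoff comparisons for hubs in hypergraphs [13]. The closest precursor is the work of Vukov, Szabó and Szolnoki [14]. They explained simulations of a prisoner's dilemma on randomly joined triangles by the growth of a tree of cooperating triplets, and they noted that different trees obstruct one another.

The same growth mechanism underlies our threshold. The main difficulty is to prove that growth survives the meeting of clusters. A defector between two clusters exploits both, and the resulting wave of defection can move much faster than cooperation spreads. We show that such a wave can also cut a cooperating group off from its attackers, and that near the threshold this happens often enough to sustain growth.

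## Results

### Game Implementation

We consider $N$ players, each belonging to $k$ hyperlinks of order $g$. The hypergraph is linear, meaning that two hyperlinks share at most one node, and it is chosen uniformly among all such hypergraphs. The parameters $g$, $k$ and $r\in(0,1)$ are fixed. "With high probability" (w.h.p.) refers to $N\to\infty$ with $g$ dividing $kN$.

Let $s_v=1$ if $v$ cooperates and $s_v=0$ otherwise, and let $w_e$ count the cooperators in hyperlink $e$. The payoff of $v$ is
$$\pi_v=\frac1k\sum_{e\ni v}r\,w_e-s_v .$$
As in [6], a random player $v$ picks a random hyperlink $f\ni v$. It adopts the strategy of the best earner in $f$ with probability proportional to $\max_{u\in f}\pi_u-\pi_v$, with ties broken at random. We use continuous time, in which the pair $(v,f)$ updates at rate $(k/r)(\max_{u\in f}\pi_u-\pi_v)$. This changes the time scale of [6] by a constant factor. A change from defection to cooperation is called a *conversion*, and a hyperlink is *full* if all its members cooperate.

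Let $o_f(v)$ be the number of cooperating neighbours of $v$ outside $f$. For a cooperator $v$ and a defector $u$ in $f$,
$$\frac kr(\pi_v-\pi_u)=o_f(v)-o_f(u)-\theta,\qquad \theta=1+\frac{k(1-r)}r .\tag{1}$$
We call $r$ *generic* if $\theta$ is not an integer, so that the two strategies never tie.

A member of an isolated full hyperlink beats its defecting neighbours exactly when $\theta<g-1$, that is, when $r$ exceeds
$$r^*=\frac{k}{k+g-2}.\tag{2}$$

### Regular Hypergraphs

We use two initial states. In the first, the cooperators are the members of one random hyperlink. In the second, the *random initial state*, players cooperate independently with a fixed probability $x_0\in(0,1)$.

We say that cooperation *takes hold* if, for each of these initial states, there are $c,C>0$ such that w.h.p. the fraction of cooperators is at least $c$ at all times between $C\log N$ and $e^{cN}$.

**Theorem 1.** *Let $g,k\ge3$.*

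*(a) There is $\varepsilon=\varepsilon(g,k)>0$ such that w.h.p. the hypergraph has the following property. If $r<r^*$ and the initial set $S$ of cooperators has $|S|\le\varepsilon N$, then at most $5gk|S|$ players ever cooperate, and w.h.p. none is left after time $O(\log N)$. The bound $5gk|S|$ also holds for $g=2$, where $r^*=1$.*

*(b) There is $r^+=r^+(g,k)>r^*$ such that cooperation takes hold for every $r\in(r^*,r^+)$.*

*(c) If $k\ge k_0(g)$, cooperation takes hold for every generic $r\in(r^*,1)$. If $g\ge g_0(k)$, it takes hold for every generic $r<1$ with $R\ge k^2/(k-1)$.*

Thus $r^*$ is the exact onset of invasion. It decreases with $g$ and increases to $1$ with $k$, which are the two trends seen in [6].

The theorem also separates groups from pairs. On a random regular graph, a small minority of cooperators can never grow by more than a constant factor while the game is a dilemma. With groups of three, a single group can invade.

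Invasion leads to coexistence. By Eq. (1), a lone defector is the best earner in all its hyperlinks, so defectors never disappear when $r<1$.

### Large Groups

The critical value $r_c$ in [6] is the onset of lasting cooperation in a mixed population. We define it as the infimum of the $r$ for which, from the random initial state, a positive fraction of cooperators persists w.h.p. for an exponentially long time. Theorem 1 gives $r_c\le r^*$. For large groups equality holds.

**Theorem 2.** *Let $k\ge3$, $x_0\in(0,1)$ and $g\ge g_1(k,x_0)$. For every $r<r^*$, cooperators die out w.h.p. in time $O(\log N)$ from the random initial state. Consequently*
$$r_c=\frac{k}{k+g-2},\qquad R_c=g\,r_c=\frac{gk}{g+k-2}<k .$$

The replicator equation therefore overestimates the critical synergy factor by the unbounded factor $(k+g-2)/k$, even though each player has $k(g-1)$ neighbours.

## Discussion

We have located the onset of cooperation for a higher-order update rule without assuming weak selection and without closing a hierarchy of correlations. The threshold $R^*$ is symmetric in $g$ and $k$ and is smaller than both. For $k\gg g$ it approaches the well-mixed value $g$. For $g\gg k$ it approaches $k$, so that the obstacle to cooperation is the number of groups per player. For comparison, the weak-selection threshold under death–birth updating is $gk/(k+1)$ for $g=2,3$, which is proportional to the group size [10].

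The results have limits. On the infinite hypertree a single group spreads for every generic $r\in(r^*,1)$, by Lemma 3 below. On finite hypergraphs we prove invasion only in the ranges of Theorem 1(b,c), and monotonicity in $r$ is not known. For small groups, $r_c$ could be strictly below $r^*$. The fraction $c$ that we guarantee is small, and the population needed to see the asymptotic behaviour may be very large. Finally, we treat equal and fixed hyperdegrees, whereas the hyperdegrees simulated in [6] fluctuate and grow like $\log N$. Heterogeneous hypergraphs are the natural next case.

## Methods

Throughout, $m=g-1$, $K=k-1$ and $b=Km$. Constants do not depend on $N$.

**Random regular hypergraphs:** The incidence graph has the nodes and hyperlinks as its vertices. We generate it by randomly matching $k$ half-edges per node with $g$ half-edges per hyperlink. The number of cycles of each fixed length has bounded mean, and the probability of obtaining a linear hypergraph tends to a positive limit [15]. It is therefore enough to check the following properties in the matching model. Each holds w.h.p.

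**(H1)** For fixed $\gamma\in(0,1]$, every subgraph of the incidence graph with $s\le\varepsilon_\gamma N$ vertices has at most $(1+\gamma)s$ edges. Here $\varepsilon_\gamma=(C(k)g^2)^{-1/\gamma}$.

Indeed, the expected number of violating sets of size $s$ is at most
$$\left(\frac{e(k+1)N}{s}\right)^s2^{ks}\left(\frac{gs}{kN}\right)^{(1+\gamma)s}.$$
This is at most $2^{-s}$ for $s\le\varepsilon_\gamma N$, and it tends to zero for each fixed $s$.

**(H2)** Every such subgraph becomes a forest after deleting at most $2\gamma s+\log\log N$ edges.

To see this, apply (H1) to each component. A component with a cycle and fewer than $1/\gamma$ vertices contains a cycle of bounded length, and w.h.p. there are fewer than $\log\log N$ of those.

**(H3)** The ball of radius $\sqrt{\log N}$ around a random hyperlink is a hypertree. This holds because exploring it involves $N^{o(1)}$ half-edges.

**Graphical construction:** Each pair $(v,f)$ has an independent Poisson clock with points $(t,h)$ of unit intensity. It updates at a point whose mark $h$ is below its current rate. A move is *allowed* if its rate is positive. Rates take finitely many values, so positive rates are at least some $\vartheta>0$, and they depend only on strategies within distance two. We use three standard consequences (see [16] for the method).

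- *Forcing.* A bounded sequence of allowed moves in a bounded region occurs in a prescribed time interval, with all other nodes of the region frozen, with probability bounded below.
- *Finite speed.* The probability that the history of a node up to time $T$ is influenced from beyond distance $2j$ is at most $(CT)^j/j!$. This follows by counting chains of clock rings.
- *Concentration.* Fix $T,\delta>0$ and an event describing the history of a node and its neighbours up to time $T$. From a deterministic or independent initial state, the number of nodes of a set $W$ at which it occurs is within $\delta|W|$ of its mean, except with probability $Ce^{-c|W|}$. To prove this, truncate the dependence by finite speed, split $W$ into boundedly many classes of independent variables, and apply Hoeffding's inequality.

## Appendix

### Extinction of Small Minorities

Let $r<r^*$, so that $\theta>m$, and assume (H1) with $\gamma=1/(24(k+1))$. We use a closure of the kind familiar from bootstrap percolation.

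A node of a set $U$ is *heavy* if it has more than $m$ neighbours in $U$, and *light* otherwise. The set is *closed* if it contains all neighbours of its heavy nodes. Intersections of closed sets are closed, so every set $S$ has a closure $\mathrm{cl}(S)$.

By Eq. (1), a cooperator imitated by a defector has more than $m$ cooperating neighbours. Hence, if $S_t$ is the set of cooperators at time $t$, then $\mathrm{cl}(S_t)$ never grows.

**Lemma 1.** *For $g\ge2$ there is $\varepsilon\ge g^{-C(k)}$ such that $|S|\le\varepsilon N$ implies $|\mathrm{cl}(S)|\le5gk|S|$.*

*Proof.* Take $\varepsilon=\varepsilon_\gamma/(C(k)g)$, small enough for the uses of (H1) here and in Lemma 2. Insert the nodes of $S$ one at a time. Then repeatedly *expand* a heavy node by inserting its missing neighbours one at a time.

When $u$ is inserted, call $(u,f)$ a *collision* if $f\ni u$ already contains an inserted node, unless $f$ joins $u$ to the node being expanded. Let $q$ be the number of collisions so far. Mark the nodes of $S$ and, for each collision $(u,f)$, both $u$ and the first node inserted in $f$. At most $|S|+2q$ nodes are marked.

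Every expanded node $v$ is marked. Indeed, if $v\notin S$ and its insertion caused no collision, then $v$ was the first node in $k-1$ of its hyperlinks. For $v$ to become heavy, one of these must receive a second node before $v$ is expanded, and that is a collision.

Build the incidence subgraph of the marked nodes and all their hyperlinks, in the order of insertion. Each node changes the number of edges minus the number of vertices by the number of its hyperlinks already present, minus one. The final difference is therefore at least $q-|S|$.

If $q$ ever exceeded $2|S|$, then at the first such moment (H1) would give $q-|S|\le(|S|+2q)/24$, a contradiction. So at most $5|S|$ nodes are expanded, and $|\mathrm{cl}(S)|\le(1+5km)|S|$. ∎

**Lemma 2.** *If $g\ge3$ and $|S_0|\le\varepsilon N$, then $\mathbb E\big[|\mathrm{cl}(S_{t+1})|\ \big|\ S_t\big]\le(1-c)|\mathrm{cl}(S_t)|$.*

*Proof.* Put $U=\mathrm{cl}(S_t)$. A light node lies in a hyperlink that is not contained in $U$. That hyperlink contains a defector and no heavy node. By Eq. (1), a light cooperator is therefore always allowed to defect. Note also that a light node sharing a hyperlink with a heavy node has no neighbour in $U$ outside that hyperlink.

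Let $\Gamma$ be the incidence graph of the $h$ heavy nodes and the hyperlinks containing at least two of them. Call a hyperlink *pendant* if it contains exactly one heavy node. In each of the following cases, the listed nodes can all be made to defect by allowed moves, and removing them leaves a closed set.

1. For a light node with no heavy neighbour, take that node.
2. For a heavy node of degree at most one in $\Gamma$, take the light members of its pendant hyperlinks.
3. For a path $v_1,e,v_2,e',v_3$ in $\Gamma$ whose five vertices have degree two, take the light members of $e$, of $e'$ and of the pendant hyperlinks of $v_1,v_2,v_3$. Then take $v_2$.

In case 3, the node $v_2$ can defect last because it is then the only cooperator in a pendant hyperlink and has at most $2\le m$ cooperating neighbours. After the removal, $v_1$ and $v_3$ are light.

It remains to count these cases. Let $\Gamma$ have $n\le(k+1)h$ vertices, of which $n_1$ have degree at most one. Let $\Sigma$ be the sum of the degrees that are at least three. By (H1), $\sum(\deg-2)\le2\gamma n$, so $\Sigma\le6(\gamma n+n_1)$.

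The number of heavy nodes that are not the centre of a path as in case 3 is at most $2(n_1+\Sigma)\le14n_1+h/2$. Cases 2 and 3 thus occur at least $h/28$ times in total, and the three cases together occur at least $c|U|$ times.

Each case can be forced in unit time. If it is, the nodes listed in it are absent from $\mathrm{cl}(S_{t+1})$. Each node is listed boundedly many times, which proves the claim. ∎

Lemmas 1 and 2 and Markov's inequality prove Theorem 1(a).

### Extinction in Large Groups

We show that for large $g$ and every $R\le k$, the fraction of cooperators falls below the $\varepsilon$ of Lemma 1 at a time independent of $N$. Since $gr^*<k$, Theorem 2 then follows from Theorem 1(a,b).

In this section constants depend only on $k$ and $x_0$. We rescale time so that $(v,f)$ updates at rate $(\max_{u\in f}\pi_u-\pi_v)/k$, and each node then changes strategy at rate at most $k+1$. With $y_e=w_e/g$ we have
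$$\pi_v+s_v=\frac Rk\sum_{e\ni v}y_e .$$
Put $\delta_0=\min\{1/(4k),(1-x_0)/2\}$. Two hyperlinks are at distance one if they intersect.

*First stage.* Fix a hyperlink $e_0$. Let $D_j(t)$ be the maximum of $|y_e(t)-x_0e^{-t}|$ over the hyperlinks $e$ within distance $j$ of $e_0$.

Suppose that $D_{j+2}\le\delta_0$. Then each hyperlink within distance $j+1$ contains a defector, and the values $\pi_v+s_v$ of its members differ by at most $2kD_{j+2}\le1/2$. Its best earner is therefore a defector. Within distance $j$ there are no conversions, and cooperators defect at a rate within $2kD_{j+2}$ of $1$.

The drift of $y_e$ thus differs from $-x_0e^{-t}$ by at most $CD_{j+2}$. This also holds when $D_{j+2}>\delta_0$, because drifts are bounded.

The martingale part of $y_e$ has jumps of size $1/g$ at total rate at most $(k+1)g$. Fix $T$, $\delta$ and $J$. Exponential bounds show that, except with probability $e^{-cg}$, these martingales up to time $T$ and the initial errors are at most $\delta$ on all hyperlinks within distance $2J$. There are only polynomially many such hyperlinks in $g$. On this event
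$$D_j(t)\le2\delta+C\int_0^tD_{j+2}(s)\,ds,\qquad\text{so}\qquad D_0(T)\le2\delta e^{CT}+\frac{(CT)^J}{J!}.$$
Choose $T$ with $e^{-T}\le\delta_0/2$, and then $\delta$ and $J$ so that the last bound is at most $\delta_0/2$. We obtain $\mathbb P(y_{e_0}(T)>\delta_0)\le e^{-cg}$.

*Second stage.* Divide later times into windows of length $\delta_0/(2(k+1))$. A given hyperlink sees more than $\delta_0g$ changes in a given window with probability at most $e^{-cg}$.

Barring such events, suppose that $y_e\le\delta_0$ within distance $j$ at the start of a window. Then $y_e\le2\delta_0$ there throughout the window. Within distance $j-1$, cooperators earn at most $-1/2$ and defectors at least $0$. Within distance $j-2$ there are therefore no conversions, and each cooperator defects at rate at least $1/2$.

Iterate this for a time $2C'\log g$, where $C'$ is chosen so that $g^{-C'}\le\varepsilon/4$. This takes $O(\log g)$ windows and involves $e^{O(\log^2g)}$ hyperlinks. At the end, a given node cooperates with probability at most
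$$g^{-C'}+e^{-cg+O(\log^2g)}\le\varepsilon/2$$
for large $g$. Concentration completes the proof. ∎

### Growth on a Hypertree

From now on $1<\theta<m$, and $\theta$ is not an integer. Root a regular hypertree at a full hyperlink. Each node has a parent hyperlink, $K$ child hyperlinks and $b$ children.

An *anchor* is a cooperator with more than $\theta$ other cooperators in its parent hyperlink. A state is *pure* if every cooperator outside the root is a child of an anchor.

**Lemma 3.** *In a pure state only the following moves are allowed.*

1. *A defector in a child hyperlink $f$ of an anchor $v$ converts at rate at least $o_f(v)-\theta>0$, with equality if $f$ contains no other anchor.*
2. *A cooperator with $j<\theta$ other cooperators in its parent hyperlink defects at rate $\theta-j$ through each child hyperlink.*

*Hence purity is preserved, anchors never defect, and almost surely every node eventually becomes an anchor.*

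*Proof.* Let $f$ be a child hyperlink of $v$. Every child $u\in f$ that is not an anchor has $o_f(u)=0$. If $v$ is an anchor, it therefore beats all defectors in $f$. If $v$ is not an anchor, all its children defect. The rates follow from Eq. (1), and forcing gives the last assertion. ∎

#### The star chain

Put $\eta=m-\theta$. The *star chain* at $v$ is a process on the children of $v$, driven by their clocks and started with no cooperating child. Suppose that the child hyperlink $f$ has $\ell_f$ cooperating children, and let $\ell=\sum_f\ell_f$. Then a child in $f$
$$\text{converts at rate }\ \eta+\ell-\ell_f\quad\text{and defects at rate }\ K(\theta-\ell_f)_+ .$$
These rates are monotone in the state. Let $\sigma$ be the time at which all $b$ children cooperate, and let $\sigma_0$ be the first time some $\ell_f$ exceeds $\theta$.

Let $p$ be the probability that, from one cooperating child, some $\ell_f$ exceeds $\theta$ before $\ell$ returns to zero. The total time $E$ spent at $\ell=0$ before $\sigma_0$ is a geometric sum of exponential times. It is thus exponential with rate $\nu=b\eta p$, and
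$$\mathbb P(\sigma_0>t)\ge e^{-\nu t}.\tag{3}$$

We will show that cooperation takes hold whenever
$$b\,\mathbb E\,e^{-\mu\sigma}>1,\qquad\text{where }\ \mu=\min\{\theta,2\nu\}.\tag{4}$$

Once the parent hyperlink of $v$ is full, the pure process dominates the star chain at $v$. Chains at different nodes use different clocks. So the number $Z(t)$ of anchors below $v$, a time $t$ later, dominates the number of births in a branching process with $b$ offspring after each delay $\sigma$.

Under (4), for $\mu'$ slightly larger than $\mu$,
$$\mu'\int_0^\infty e^{-\mu't}\,\mathbb EZ(t)\,dt\ \ge\ \sum_{n\ge1}\big(b\,\mathbb Ee^{-\mu'\sigma}\big)^n=\infty .$$
It follows that
$$\limsup_{t\to\infty}\,e^{-\mu t}\,\mathbb EZ(t)=\infty.\tag{5}$$

**Lemma 4.** *Condition (4) holds in all the cases of Theorem 1(b,c).*

*Proof. Near the threshold.* Let $\eta\le1/2$, so that $\ell_f>\theta$ means that $f$ is full. Before $\sigma_0$, each cooperating child defects at rate at least $K/2$. Each excursion from $\ell=0$, stopped at $\sigma_0$, thus has bounded mean length, uniformly in $\eta$. There are $1/p$ excursions on average.

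After $\sigma_0$, every remaining defector converts at rate at least $m$, so $\sigma-\sigma_0$ also has bounded mean. Hence $\nu\,\mathbb E(\sigma-E)=O(\eta)$, and
$$b\,\mathbb Ee^{-2\nu\sigma}\ge b\big(\mathbb Ee^{-2\nu E}-O(\eta)\big)=b/3-O(\eta).$$
Since $b\ge4$, this exceeds $1$ for small $\eta$.

*Large $k$.* Fix $m$. All estimates here are uniform in $\theta$. While $\ell\le\bar\ell=\lfloor K/(2m)\rfloor$, at least $K-\ell$ child hyperlinks have $\ell_f=0$. So $\ell$ increases at rate at least $K\ell(m-1/2)$ and decreases at rate at most $K\ell(m-1)$.

By comparison with a biased random walk, from $\ell=1$ the chain reaches $\bar\ell$ before $0$ with probability at least $1/(2m-1)$. Each level is visited $O(1)$ times on average, so the mean exit time is $O(\log K/K)$.

Each later excursion below $\bar\ell$ reaches $\bar\ell/2$ with probability at most $e^{-cK}$, and the total jump rate is $O(K^2)$. Thus $\ell$ stays above $\bar\ell/2$ for a unit of time with probability $1-o(1)$.

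While it does, conversion rates are at least $cK$ and defection rates at most $Km$. Each child hyperlink then fills with probability at least $c$ in each interval of length $1/K$, and a full hyperlink stays full.

Therefore, with probability at least $1/(2m)$, all children cooperate within a unit of time of the first conversion. That conversion occurs at rate $b\eta$, and $\mu\le\min\{m,2b\eta\}$. This gives $b\,\mathbb Ee^{-\mu\sigma}\ge Ke^{-m}/6$, which exceeds $1$ for large $K$.

*Large $g$.* Decreasing $\theta$ makes $\sigma$ stochastically smaller. It therefore suffices to prove $b\,\mathbb Ee^{-\theta\sigma}>1$ at $R=k^2/(k-1)$, where $\theta/m\to1-1/k$.

On the time scale $1/m$, the vector $(\ell_f/m)$ is a density-dependent chain with Lipschitz rates. By Kurtz's theorem [17] it converges in probability, on bounded intervals, to the solution of its drift equation. All coordinates of this solution equal $z$, where $z(0)=0$ and
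$$z'=(1-z)\big(\tfrac1k+(K-1)z\big)-Kz\big(1-\tfrac1k-z\big)_+ .$$
For $z\le1-1/k$ the right side equals $(z-1/k)^2+(k-1)/k^2>0$. So every $\ell_f$ exceeds $\theta$ by time $C/m$, with probability $1-o(1)$.

From then on nobody defects, and each defector converts at rate at least $\eta+\theta=m$. With probability at least $1/2$, all have converted after a further time $\log(2b)/m$. Hence $b\,\mathbb Ee^{-\theta\sigma}\ge c\,b^{1-\theta/m}\to\infty$. ∎

### Growth in an Exposed Branch

Call a cooperator $v$ *active* if $o_f(v)>\theta$ for some $f\ni v$. Anchors and members of full hyperlinks are active. The following facts come from the definition and Eq. (1).

- Only active nodes are imitated by defectors.
- In a hyperlink without active nodes, every cooperator defects at rate at least $\vartheta$.
- A node can become active only when it or a neighbour converts.

For $x\in f$, the *branch* $B(x,f)$ consists of the nodes reached from $x$ through $f$. The node $x$ is its *gate* and has depth $0$. In this section $B$ is an infinite regular tree branch, attached only at its gate to an arbitrary linear hypergraph with hyperdegrees at most $k$ and orders at most $g$. Rates are given by Eq. (1), and the state outside $B$ is arbitrary.

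Let $L_1$ be a constant, fixed in the proof of Lemma 5. Every set $\xi$ of nodes is *$0$-good* for a branch. It is *$n$-good* if both of the following hold.

- It has no node at depths $1,\dots,L_1$.
- There are no two disjoint sub-branches, with gates at depth at most $L_1$, for which it fails to be $(n-1)$-good.

Subsets of good sets are good.

Suppose that $\xi$ contains each node independently with probability $\delta$, and let $\beta_n$ be the probability that it is not $n$-good. Then $\beta_n\le Q\delta+Q^2\beta_{n-1}^2$, where $Q$ bounds the number of nodes and sub-branches involved. By induction,
$$\delta\le1/(4Q^3)\quad\Longrightarrow\quad\beta_n\le2Q\delta\le1/2\ \text{ for all }n.\tag{6}$$

We say that $B$ carries a *nucleus of rank $n$* if all nodes at depths $1,2,3$ cooperate, and the deeper cooperators are inactive and form an $n$-good set $\xi$.

**Lemma 5.** *Under (4) there are $L_1,d,c>0$ with the following property. If $B$ carries a nucleus of rank $n$, then at each time $t\le n$ the expected number of active nodes at depths $1,\dots,(n+1)L_1$ is at least $c\,2^{t/d}$.*

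*Proof.* For $n\ge1$ we will select, at a stopping time in $[1,d]$, a family of disjoint sub-branches with gates at depth at most $L_1$. Each will carry a nucleus of rank $n-1$, and their expected number will be at least two.

The lemma then follows by induction on $n$. For $t\le d$, freeze one full hyperlink. For $t>d$, apply the Markov property in each selected sub-branch, which gives at least $2\cdot c\,2^{(t-d)/d}$.

*Making new nuclei.* Suppose that a pure part of $B$ has $Z$ anchors, and that its growth has not passed depth $L_1-10$. The set $\xi$ has then played no role in it.

These anchors have at least $2Z$ child hyperlinks, of which at least $Z$ contain no anchor as a child. Those hyperlinks define disjoint sub-branches, and $\xi$ is $(n-1)$-good for all but at most one of them.

By Lemma 3 and forcing, each sub-branch acquires a nucleus in unit time with probability at least $p_0$, a constant independent of $L_1$. We obtain at least $p_0(Z-1)$ nuclei of rank $n-1$ on average.

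*The case $\mu=\theta$.* Take a node $w$ at depth $1$. Its child hyperlinks are full, so it can defect only through its parent hyperlink $f$. It does so at rate at most $\theta$, because $o_f(w)=b$ is the largest possible value.

With probability $e^{-\theta\tau'}$, the clock $(w,f)$ has no mark below $\theta$ up to time $\tau'$. On this event the state below $w$ follows the pure process, which is independent of that clock.

By (5), choose $\tau'$ with $p_0e^{-\theta\tau'}(\mathbb EZ(\tau')-1)\ge3$. Then take $L_1$ so large that restricting to growth that does not pass depth $L_1-10$ leaves at least $2$. Put $d=\tau'+1$.

*The case $\mu=2\nu$.* Let $\zeta$ be the first time a node at depth $1$ defects. Until then, the state below depth $1$ follows the pure process, as long as it stays away from $\xi$.

Choose $\tau$ and $L_0\ge3$ such that, with probability at least $1/2$, the pure process has at least $1+4/p_0$ anchors below depth $1$ at time $\tau$ and has not passed depth $L_0$. We will take $L_1\ge L_0+20$. Then with probability at least $1/2$, one of two disjoint events occurs:

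1. $\zeta>\tau$, and the pure process behaves as just described;
2. $\zeta\le\tau$, and growth has not passed depth $L_0$ by time $\zeta$.

The first event yields at least four nuclei on average. It remains to obtain four on the second, which we do in two steps.

*Step 1: cutting off one hyperlink.* Let $z_1$ be the node that has just defected. Choose a descending path $z_1,z_2,\dots$, with $z_i$ at depth $i$, and put $x'=z_{L_0}$ and $y=z_{L_0+5}$. Apart from $\xi$, no descendant of $x'$ cooperates. The following moves are allowed, whatever the gate does.

First, use Lemma 3 to fill all child hyperlinks of $z_3,\dots,z_{L_0+4}$ in turn, and then one child hyperlink $e$ of $y$.

Next, for $i=1,\dots,L_0+3$, let $z_{i+1}$ defect through the hyperlink $f$ that it shares with $z_i$. The defector $z_i$ has
$$o_f(z_i)\ge(m-1)+(K-1)m=b-1 .$$
Every cooperator in $f$ has $o_f\le b$. Since $\theta>1$, the move is allowed.

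Finally, let all cooperators below $x'$ that are not in $e$ or $\xi$ defect through their parent hyperlinks. Begin with the parent hyperlink $f$ of $y$, where $o_f(y)=m\le b-1=o_f(z_{L_0+4})$. Each other hyperlink concerned contains a defector $z_i$, and its cooperators have $o_f=0$.

By forcing, this sequence occurs in unit time with probability at least $p_1=p_1(L_0)>0$. Afterwards the only cooperators below $x'$, apart from $\xi$, are the members of $e$.

*Step 2: keeping it separated.* Start star chains at $x'$, on its child hyperlinks, and at $y$, on its $K$ hyperlinks other than $e$. They use disjoint clocks. By (3), with probability at least $e^{-2\nu\tau'}$ both have $\sigma_0>\tau'$.

On this event, the cooperating children of $x'$ remain a subset of the first chain, whatever happens above $x'$. Indeed, $x'$ has at most $m$ cooperating neighbours in its parent hyperlink, so its children convert no faster, and defect no slower, than in the chain. None of them becomes active.

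These children are at distance at least four from $y$, so they do not affect the rates of $y$ or its neighbours. The state around $e$ therefore follows the pure process rooted at $e$, and the neighbours of $y$ outside $e$ follow the second chain. The growth below the other members of $e$ is independent of both chains.

By (5), choose $\tau'$ with $p_0p_1e^{-2\nu\tau'}(\mathbb EZ(\tau')-1)\ge5$. Then take $L_1$ so large that restricting to growth that does not pass depth $L_1-10$ leaves at least $4$. Put $d=\tau+\tau'+2$. ∎

### Growth on the Random Hypergraph

**Lemma 6.** *Let $x$ be a cooperator with $o_f(x)>\theta$, and let $B(x,f)$ be a hypertree to depth four. There is a bounded sequence of allowed moves, at depths one and two, after which some hyperlink $e$ of the branch is full. Only members of $e$ convert.*

*Proof.* A hyperlink $e$ whose best earner cooperates can be filled, because conversions within $e$ do not change the values $o_e$.

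If a child hyperlink of a node at depth one has a cooperating best earner, fill it and stop. Otherwise any cooperator at depth two is allowed to defect. Let one do so, and repeat.

If no cooperator remains at depth two, then all nodes at depth one have $o_f=0$. So $x$ beats every defector in $f$, and $f$ can be filled. ∎

Let $A_t$ be the set of active nodes. We now show that it doubles while it is small. A similar scheme is used for the contact process on random regular graphs [18,19]. That process is monotone, and Lemma 5 replaces monotonicity here.

**Lemma 7.** *Under (4) there are $T,\varepsilon'>0$ such that w.h.p. the hypergraph has the following property. From every state with $(\log N)^{1/3}\le|A_0|\le\varepsilon'N$,*
$$\mathbb P\big(|A_T|\ge2|A_0|\big)\ge1-Ce^{-c|A_0|}.$$

*Proof.* Write $A=A_0$. We choose constants in the order $M$, $T_0$, $n$, $L$, $\gamma$, $\varepsilon'$.

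*Finding room to grow.* Let $G$ be the incidence subgraph of the hyperlinks within distance $L$ of $A$ and their members. It has at most $C(L)|A|$ vertices. By (H2), for small $\gamma$ and $\varepsilon'$, it becomes a forest after deleting at most $|A|/(2M+2)$ edges.

Give weight $1$ to each node of $A$, and additional weight $M+1$ to each endpoint of a deleted edge. The total weight is at most $2|A|$. Call a vertex a *fork* if removing it from its tree leaves at least three components of weight greater than $M$.

In each tree, the edges with weight greater than $M$ on both sides form a subtree. Forks have degree at least three in this subtree, so there are fewer forks than leaves. The leaves determine disjoint parts of weight greater than $M$. There are thus at most $2|A|/M$ forks.

Discard the nodes of $A$ within hypergraph distance five of a fork or of an endpoint of a deleted edge. For $M=M(g,k)$ large enough, at least half of $A$ remains.

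*Reaching a branch without active nodes.* Take a remaining node $v$. Lemma 6 produces a full hyperlink $e$ near $v$. Since $g\ge3$ and $e$ is not a fork, one component at $e$ has weight at most $M$. It contains no endpoint of a deleted edge. It therefore contains a tree branch of $G$ with gate in $e$ and with at most $M$ nodes of $A$.

The gate lies in a full hyperlink, so Lemma 6 applies in this branch. Among the $b$ branches directly below the new full hyperlink, pass to one with the fewest nodes of $A$, and repeat.

After at most $1+\log_bM$ rounds we reach a branch $B_v$ whose gate lies in a full hyperlink, within distance $\rho=\rho(M)$ of $v$. To depth $L-\rho$, the branch is a hypertree and contains no node of $A$. None of its nodes has converted.

The cooperators of $B_v$ at depths $2,\dots,L-\rho$ are thus inactive. Let those at depths $2,3,4$ defect through child hyperlinks, and then fill depths $1,2,3$. The whole sequence is determined by the initial state, and can be forced in unit time with probability at least $c(M)$.

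*Growing the nucleus.* Suppose for the moment that $B_v$ continues as an infinite tree branch with no active node below the nucleus. Freeze depths $1$ to $4$ for a time $T_0$. A deeper cooperator can survive only if the clock of a chosen child hyperlink has no mark below $\vartheta$. These events are independent and have probability $e^{-\vartheta T_0}$.

By (6), for a fixed large $T_0$ and any $n$, we obtain a nucleus of rank $n$ with probability at least $p_2>0$, where $p_2$ does not depend on $n$.

Put $T=1+T_0+n$ and $L'=(n+1)L_1$. By Lemma 5, the expected number of active nodes at depths $1,\dots,L'$ of $B_v$ at time $T$ is at least $p_2c\,2^{n/d}$. By finite speed, at least half of this bound holds in the actual hypergraph once $L$ is large.

*Counting.* Suppose that a node $z$ is counted for $v$, and let $a(z)$ be a nearest node of $A$. For large $L$, a shortest path from $z$ to $a(z)$ leaves $B_v$ through its gate. So $v$ lies within distance $2\rho$ of $a(z)$, and each $z$ is counted at most $C(\rho)$ times.

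Choose $n$ large enough that the expected number of active nodes within distance $L'+\rho$ of $A$ at time $T$ is at least $3|A|$. This region has $O(|A|)$ nodes, so concentration gives the claim. ∎

*Proof of Theorem 1(b,c).* Lemma 4 gives (4), so Lemma 7 applies.

From the random initial state, a positive fraction of the hyperlinks is full w.h.p. From a single full hyperlink, (H3) and Lemma 3 show that the state stays pure until it has $(\log N)^{1/3}$ anchors. By forcing, this takes time $o(\log N)$ w.h.p.

In both cases, repeated use of Lemma 7 gives more than $\varepsilon'N$ active nodes in time $O(\log N)$. The failure probabilities sum to $o(1)$.

An active node stays active if it and its neighbours are frozen. By concentration, from any state at least $c_1|A_0|$ nodes stay active throughout $[0,T]$, except with probability $Ce^{-c|A_0|}$.

Now observe the process at intervals of length $T$. A count above $\varepsilon'N$ is followed by one of at least $c_1\varepsilon'N$, and a count in $[c_1\varepsilon'N,\varepsilon'N]$ doubles. Between observations the count stays above $c_1^2\varepsilon'N$. Each step fails with probability at most $e^{-cN}$, so a union bound over $e^{cN/2}$ steps completes the proof. ∎
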